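# A SHORT PROOF OF THE RATE THEOREM FOR THE NESTED EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract:* The nested EM algorithm reuses one expensive expectation over $K$ inexpensive cycles. Its main justification is the theorem of van Dyk (2000) which, under the usual compactness, smoothness and unimodality conditions, gives the matrix rate of convergence at a mode and shows that additional cycles can only improve the global rate. This paper gives a short, self-contained proof. To first order, each cycle multiplies the gradient of the outer expected log posterior by one fixed matrix. In suitable coordinates this matrix is a positive semidefinite contraction, and both parts of the theorem follow. The proof needs no rate theorem for EM, no limit of the inner algorithm, and no differentiation of an EM mapping. Under the same conditions, it also shows that the global rate approaches its limit geometrically in $K$.

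*Key words and phrases:* Data augmentation, EM algorithm, fraction of missing information, nested EM algorithm, rate of convergence, two-stage iteration.

## 1. Introduction

The EM algorithm (Dempster, Laird and Rubin (1977)) converges faster when its augmented data carry less information (Meng and van Dyk (1997)), but a smaller augmentation often makes the M-step harder. The nested EM algorithm of van Dyk (2000) replaces this M-step with $K$ cycles of a second EM algorithm based on a larger augmentation. (See van Dyk and Meng (2010) for a review.) Theorems 1 and 2 of van Dyk (2000) establish that nesting is stable. The main result, contained in his Theorems 3 and 4, is a formula for the matrix rate under regularity conditions, together with the monotonicity in $K$ of its spectral radius.

The only earlier proof that we know is the original one. It quotes the rates of three EM algorithms, introduces the point to which the cycles would converge if continued indefinitely, and applies the chain rule through that point. It then solves a recursion for the Jacobians and factors the difference between consecutive solutions.

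We follow the gradient of the function that the cycles are climbing, rather than their distance from its maximizer. The maximizer moves with the starting value, but the target for the gradient is always zero. The recursion therefore becomes $g_k\approx g_{k-1}R$ for a fixed matrix $R$, and $K$ enters the rate only through $R^K$.

Several ingredients are borrowed. The ascent argument is that of Dempster, Laird and Rubin (1977) and van Dyk (2000), written with tangent minorants as in Lange, Hunter and Yang (2000). The limit-point argument is a standard one, in the manner of Wu (1983). Lange (1995) exploits the local equivalence of an M-step and a Newton step, and Meng (1994) obtains a product formula like (2.9) below for the ECM algorithm. Symmetrizing with a square root of the observed information is also a step in van Dyk's proof. Finally, for quadratic objectives nested EM is a two-stage linear iteration, and our gradient is the familiar residual of its inner system. Lanzkron, Rose and Szyld (1991) and Castel, Migallón and Penadés (2001) compare such linear iterations as the number of inner steps varies. None of these results is assumed below.

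Section 2 defines the algorithm and proves all four convergence theorems, with their original numbering. Section 3 draws a consequence for the choice of $K$, and Section 4 gives two examples. Section 5 compares the two proofs.

## 2. The EM and Nested EM Algorithms

### 2.1. The EM inequality

Let $\theta$ range over $\Theta\subset\mathbb R^d$, with interior $\Theta_0$. For data $X$ write $\ell(\theta|X)=\log p(\theta|X)$, and abbreviate $\ell(\theta|Y_{\rm obs})$ to $\ell(\theta)$. Parameters and gradients are row vectors, and derivatives always refer to the first argument. Symmetric matrices are compared in the positive semidefinite order, and $\rho$ denotes spectral radius. We take $\ell$ and the expectations below to be finite, and the E-steps to be exact.

Suppose that $Z$ augments $X$, that is, $X$ is a function of $Z$. Since $p(Z|\theta)=p(X|\theta)p(Z|X,\theta)$, for any $a\in\Theta$ we have

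$$
\ell(\theta|Z)-\ell(a|Z)=\ell(\theta|X)-\ell(a|X)+\log\frac{p(Z|X,\theta)}{p(Z|X,a)}.
$$

By Jensen's inequality the last term has nonpositive mean under $p(Z|X,a)$. Hence

$$
\mathrm E\big(\ell(\theta|Z)-\ell(a|Z)\,\big|\,X,a\big)\le \ell(\theta|X)-\ell(a|X). \tag{2.1}
$$

### 2.2. The nested EM algorithm

Let $Y_{\rm aug\,1}$ augment $Y_{\rm obs}$, and let $Y_{\rm aug\,2}$ augment $Y_{\rm aug\,1}$. Define

$$
\begin{aligned}
Q_i(\theta|b)&=\mathrm E\big(\ell(\theta|Y_{{\rm aug}\,i})\,\big|\,Y_{\rm obs},b\big),\qquad i=1,2,\\
Q_{21}(\theta|a,b)&=\mathrm E\big(\mathrm E(\ell(\theta|Y_{\rm aug\,2})\,|\,Y_{\rm aug\,1},a)\,\big|\,Y_{\rm obs},b\big),
\end{aligned}
$$

so that $Q_{21}(\theta|b,b)=Q_2(\theta|b)$. One iteration starts from $\theta_0=\theta^{(t)}$, runs the cycles

$$
\theta_k\in\arg\max_\theta Q_{21}(\theta|\theta_{k-1},\theta_0),\qquad k=1,\ldots,K,
$$

and returns $\theta^{(t+1)}=\theta_K$. The case $K=1$ is ordinary EM with augmented data $Y_{\rm aug\,2}$.

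Apply (2.1) to the pair $(Y_{\rm aug\,1},Y_{\rm aug\,2})$ and average over $p(Y_{\rm aug\,1}|Y_{\rm obs},b)$. Then apply it to the pair $(Y_{\rm obs},Y_{\rm aug\,1})$. This gives

$$
Q_{21}(\theta|a,b)-Q_{21}(a|a,b)\le Q_1(\theta|b)-Q_1(a|b), \tag{2.2}
$$

$$
Q_1(\theta|b)-Q_1(b|b)\le \ell(\theta)-\ell(b). \tag{2.3}
$$

Equality holds at $\theta=a$ and $\theta=b$, respectively. At interior points where the functions are differentiable, the gradients of the two sides therefore agree:

$$
\nabla Q_{21}(a|a,b)=\nabla Q_1(a|b),\qquad \nabla Q_1(b|b)=\nabla\ell(b). \tag{2.4}
$$

### 2.3. Convergence of the nested EM algorithm

**Theorem 1.** *Every nested EM sequence satisfies $\ell(\theta^{(t+1)})\ge\ell(\theta^{(t)})$.*

**Proof.** By (2.2), each cycle raises $Q_1(\cdot|\theta_0)$ by at least the gain in its own M-step, which is nonnegative. Keeping only the first gain and using (2.3), we obtain, for $1\le k\le K$,

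$$
\ell(\theta_k)-\ell(\theta_0)\ \ge\ \max_\theta Q_2(\theta|\theta_0)-Q_2(\theta_0|\theta_0)\ \ge\ 0. \tag{2.5}
$$

Take $k=K$. ∎

The next condition consists of what van Dyk takes from Wu (1983), his continuity assumption on $Q_{21}$, and the differentiability of the $Q$ functions that is implicit in this theory.

**(C1)** The functions $\ell$ and $Q_{21}$ are continuous. Each set $\{\theta:\ell(\theta)\ge\ell(\theta')\}$ is compact and lies in $\Theta_0$. The functions $\ell$, $Q_1$ and $Q_{21}$ are differentiable in their first argument on $\Theta_0$.

**Theorem 2.** *Under* (C1), *$\nabla\ell(\bar\theta)=0$ at every limit point $\bar\theta$ of a nested EM sequence.*

**Proof.** The sequence stays in a compact subset of $\Theta_0$, so $\ell(\theta^{(t)})$ is bounded and its increments tend to zero. Along a subsequence converging to $\bar\theta$, (2.5) gives $0\ge Q_2(\theta|\bar\theta)-Q_2(\bar\theta|\bar\theta)$ for each $\theta$. Thus $\nabla Q_2(\bar\theta|\bar\theta)=0$, and by (2.4) this gradient equals $\nabla\ell(\bar\theta)$. ∎

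We now turn to the rate. Let $\theta^*$ be a local mode of $\ell$. Let $I_{\rm obs}$ and $I_{{\rm aug}\,i}$ be the negative Hessians at $\theta^*$ of $\ell$ and $Q_i(\cdot|\theta^*)$.

**(C2)** The Hessians of $\ell$, $Q_1$ and $Q_{21}$ exist and are jointly continuous when all arguments are near $\theta^*$, and $I_{\rm aug\,1}$ is nonsingular.

**(C3)** The only maximizer of $Q_2(\cdot|\theta^*)$ is $\theta^*$.

Condition (C2) spells out the smoothness behind the standard rate calculations that van Dyk invokes, and the invertibility that his formula requires. Comparing second derivatives in (2.2) and (2.3) at $\theta=a=b=\theta^*$ gives

$$
0\le I_{\rm obs}\le I_{\rm aug\,1}\le I_{\rm aug\,2}. \tag{2.6}
$$

Condition (C3) follows from van Dyk's shape assumption on the $Q$ functions. (He writes "log convex", which must be read as concavity, since convexity would force $I_{\rm aug\,2}=0$.) Indeed, by (2.4) and (2.6), $Q_2(\cdot|\theta^*)$ has zero gradient and negative definite Hessian at $\theta^*$. A strict local maximizer of a concave, or merely quasiconcave, function is its only global maximizer.

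Define

$$
DM_i=I-I_{\rm obs}I_{{\rm aug}\,i}^{-1}\quad(i=1,2),\qquad DM_{21}=I-I_{\rm aug\,1}I_{\rm aug\,2}^{-1}.
$$

The change of parameter $\theta\mapsto\theta I_{\rm aug\,1}^{1/2}$ commutes with the algorithm, and it applies the same similarity transformation to these matrices and to the Jacobian of the iteration. In the proofs we may therefore assume $I_{\rm aug\,1}=I$. The matrices $A=I-DM_1=I_{\rm obs}$ and $R=DM_{21}=I-I_{\rm aug\,2}^{-1}$ are then symmetric, and (2.6) becomes

$$
0\le A\le I,\qquad 0\le R<I. \tag{2.7}
$$

**Theorem 3.** *Under* (C1)–(C3), *for each $K\ge1$ and as $\theta_0\to\theta^*$,*

$$
\theta_K-\theta^*=(\theta_0-\theta^*)DM_K^{NEM}+o(\|\theta_0-\theta^*\|), \tag{2.8}
$$

*where the matrix rate is*

$$
DM_K^{NEM}=I-(I-DM_1)(I-DM_{21}^K)=(DM_2-DM_1)DM_{21}^{K-1}+DM_1. \tag{2.9}
$$

**Proof.** First, each $\theta_k$ tends to $\theta^*$. By (2.5) and (C1), the $\theta_k$ stay in a fixed compact set when $\theta_0$ is near $\theta^*$. If $\theta_{k-1}\to\theta^*$, then by continuity every limit point of $\theta_k$ maximizes $Q_{21}(\cdot|\theta^*,\theta^*)$, and so equals $\theta^*$ by (C3).

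Put $g_k=\nabla Q_1(\theta_k|\theta_0)$. By (2.4), the gradient of $\ell$ is $g_0$ at $\theta_0$, and it is zero at $\theta^*$. Likewise, the gradient of $Q_{21}(\cdot|\theta_{k-1},\theta_0)$ is $g_{k-1}$ at $\theta_{k-1}$, and it is zero at $\theta_k$. The change in a gradient along a segment is the displacement times the average Hessian on that segment. Applying this to $\ell$, $Q_{21}$ and $Q_1$ in turn gives

$$
\begin{aligned}
g_0&=(\theta^*-\theta_0)\,(A+o(1)),\\
g_{k-1}&=(\theta_k-\theta_{k-1})\,(I_{\rm aug\,2}+o(1)),\\
g_j-g_k&=(\theta_k-\theta_j)\,(I+o(1)),
\end{aligned}
$$

where each $o(1)$ is a matrix that tends to zero by (C2). The last two lines, with $j=k-1$, give

$$
g_k=g_{k-1}(R+o(1)),\qquad\text{and hence}\qquad g_K=g_0(R^K+o(1)).
$$

The third line with $j=0$ and $k=K$, followed by the first line, now yields

$$
\theta_K-\theta_0=g_0\,(I-R^K+o(1))=(\theta^*-\theta_0)\big(A(I-R^K)+o(1)\big).
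$$

This is (2.8) with the first expression in (2.9). The second expression follows from $(I-DM_1)DM_{21}=DM_2-DM_1$. ∎

The global rate is $\rho_K=\rho(DM_K^{NEM})$. Write $\rho_0=1$, $\rho_\infty=\rho(DM_1)$ and $r=\rho(DM_{21})$.

**Theorem 4.** *Under* (C1)–(C3), *we have $r<1$ and, for every $K\ge0$,*

$$
0\le\rho_{K+1}-\rho_\infty\le r\,(\rho_K-\rho_\infty). \tag{2.10}
$$

*Thus $\rho_K$ is nonincreasing with limit $\rho_\infty$, and $\rho_{K+1}<\rho_K$ unless $\rho_K=\rho_\infty$. If $I_{\rm obs}$ and $I_{\rm aug\,2}-I_{\rm aug\,1}$ are positive definite, the decrease is strict for every $K$.*

**Proof.** For square matrices, $UV$ and $VU$ have the same eigenvalues. So $DM_K^{NEM}=I-A(I-R^K)$ has the same eigenvalues as the symmetric matrix

$$
H_K=(I-A)+A^{1/2}R^KA^{1/2}. \tag{2.11}
$$

By (2.7), $r<1$ and $0\le R^{K+1}\le rR^K$. Therefore

$$
0\le I-A\le H_{K+1}\le rH_K+(1-r)(I-A).
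$$

The spectral radius of a positive semidefinite matrix is the maximum of its quadratic form over unit vectors. Taking this maximum gives $\rho_\infty\le\rho_{K+1}\le r\rho_K+(1-r)\rho_\infty$, which is (2.10). Under the final hypothesis $A$ and $R$ are positive definite, so $H_K>I-A$ and $\rho_K>\rho_\infty$ for every $K$. ∎

## 3. Choosing $K$

Under (C1)–(C3), iterating (2.10) from $\rho_0=1$ gives

$$
(1-r^K)(1-\rho_\infty)\le 1-\rho_K\le 1-\rho_\infty. \tag{3.1}
$$

If speed is measured by one minus the global rate, $K$ cycles thus attain at least the fraction $1-r^K$ of the limiting speed. When $r=1/2$, for example, four cycles attain more than 93% of it. This supports van Dyk's advice to use a moderate $K$ and to raise it when the inner algorithm is slow. The bound concerns progress per iteration, so the best choice in computing time also depends on the cost of a cycle.

## 4. Examples

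Consider independent samples from $N(\mu_i,1)$, $i=1,\ldots,d$, with a flat prior on $\theta=(\mu_1,\ldots,\mu_d)$. Let $Y_{\rm obs}$, $Y_{\rm aug\,1}$ and $Y_{\rm aug\,2}$ contain, respectively, the first $n_i$, $m_i$ and $N_i$ values of sample $i$, where $1\le n_i\le m_i\le N_i$. Conditions (C1)–(C3) hold, and the three information matrices are diagonal with these sample sizes as entries. By (2.9),

$$
\rho_K=\max_i\left\{1-\frac{n_i}{m_i}+\frac{n_i}{m_i}\Big(1-\frac{m_i}{N_i}\Big)^K\right\}.
$$

When $d=1$, the upper bound in (2.10) is an equality for every $K$. The factor $r$ therefore cannot be improved.

When $d=2$ and the triples $(n_i,m_i,N_i)$ are $(1,2,2)$ and $(1,1,4)$, we have $\rho_K=\max\{1/2,(3/4)^K\}$. The rate improves up to $K=3$ and is constant afterwards. Strict decrease can thus fail when $I_{\rm aug\,2}-I_{\rm aug\,1}$ is singular, even if it is nonzero.

## 5. Discussion

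The proof removes three parts of the original argument.

1. The three appeals to EM rate theory are replaced by the fundamental theorem of calculus. Only Hessians in the first argument occur, so neither mixed derivatives nor the implicit function theorem is needed.
2. The limit of the inner algorithm never appears. There is no need to show that it exists, that the cycles converge to it, or that it depends smoothly on $\theta^{(t)}$. The two-term chain rule and its recursion are replaced by $g_k=g_{k-1}(R+o(1))$.
3. No difference of noncommuting matrix products has to be factored, since monotonicity in $K$ can be read from (2.11). That formula also shows that the eigenvalues are nonnegative. The original proof leaves this point implicit when it identifies the spectral radius with the largest eigenvalue.

As in van Dyk (2000), these convergence theorems concern exact E-steps and do not address Monte-Carlo error. The missing-data structure enters only through (2.2) and (2.3). Under (C1)–(C3), the same proofs therefore apply to any two nested surrogate functions that satisfy those inequalities.
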